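\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\title{\textbf{Pre-validation Simplified}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pre-validation compresses a large set of features into one leave-one-out predictor, which is then tested against a few established predictors. Shang, Chatterjee, Hastie and Tibshirani derived a limiting null distribution for this test when the two feature sets are correlated and the first stage is least squares or ridge regression. In this paper, we give a short proof, in which one identity and one variance formula account for the whole effect of leaving observations out. The proof also weakens the growth condition on the external predictors from $o(n^{1/3})$ to $o(n^{1/2})$. It gives exactly their formula for least squares and for ridge penalties $\lambda=o(n)$. When $\lambda/n$ has a positive limit, we show by example that the printed formula is false, and we prove the corrected one.
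\end{abstract}

\section{Introduction}

A biomedical study often has to decide whether a score built from gene expression adds anything to a few clinical measurements. If the score is trained and assessed on the same patients, the comparison is tilted in its favor. The \textit{pre-validation} procedure of \citet{TE} therefore computes each patient's score from a model trained without that patient, and only then places the scores in a regression beside the clinical variables.

The scores still depend on the responses of the other patients, and \citet{HT} showed that the resulting t-statistic need not be asymptotically Normal. \citet{SCHT} extended the analysis to correlated feature sets and to ridge regression. Their main theorem is proved through ten lemmas, eight of which serve to replace the leave-one-out fits by the fit on the full data.

We make this replacement in a single step. The pre-validated predictor equals $(H+K)y$, where $H$ is the usual hat matrix and $K$ is an explicit matrix satisfying
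\[
\tr K=-\tr H,\qquad \|K\|_F\xrightarrow{P}0 .
\]
Since the Frobenius norm is small, $K$ has no effect on the denominator of the t-statistic in the limit, and it affects the numerator only through its trace. What remains is a continuous function of a Gaussian vector and a Gram matrix, both of fixed dimension.

With this observation, we (1) prove the limit theorem in a self-contained way for least squares and ridge regression together; (2) relax the condition on the size of the external predictors; (3) correct the limit when the penalty is proportional to the sample size, where the statement in \citet{SCHT} is false as printed.

Section~\ref{sec:recap} describes the procedure and the earlier work on which we rely. Section~\ref{sec:analytic} states the theorems and the correction, and Section~\ref{sec:discussion} contains some remarks. The proofs are in the appendices, with the main one in Appendix~\ref{app:ridge}.

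\section{Pre-validation}\label{sec:recap}

\subsection{Methodology}

We observe responses $y\in\R^n$, internal variables $Z\in\R^{n\times p}$ with $p\ge1$, and external variables $X\in\R^{n\times e}$. Put $W=[\one\ \ Z]$, and write $w_i^T$ and $x_i^T$ for the rows of $W$ and $X$. A subscript $(i)$ means that observation $i$ is deleted. For a penalty $\lambda\ge0$, the two stages are as follows.
\begin{enumerate}
\item For each $i$, compute
\[
\gamma_{(i)}=(W_{(i)}^TW_{(i)}+\lambda I)^{-1}W_{(i)}^Ty_{(i)},\qquad y_{PV,i}=w_i^T\gamma_{(i)} .
\]
\item Regress $y$ on $\tilde X=[y_{PV}\ \ X]$ by least squares. Let $\hat\beta_{PV}$ be the coefficient of $y_{PV}$, and form $t=\hat\beta_{PV}/\hat\sigma(\hat\beta_{PV})$.
\end{enumerate}
As in \citet{SCHT}, $\hat\sigma(\hat\beta_{PV})^2$ is the $(1,1)$ entry of $\sigma_x^2(\tilde X^T\tilde X)^{-1}$, where $\sigma_x^2$ is the noise variance. If the second stage has an intercept, we count it as a column of $X$. Our results hold with or without such a column. We set $t=0$ if one of the inverses does not exist; the proof shows that the probability of this tends to zero.

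\subsection{Related Work}

\citet{HT} start from the leave-one-out formula for least squares. For independent Gaussian $y$ and $Z$, with no intercept and no external variables, they obtain the limit $(C-p)/\sqrt C$ with $C\sim\chi^2_p$. They also treat external variables that are noisy copies of $y$.

The closest work is \citet{SCHT}, from which we take the model and most of the notation. Our expression for $t$, the limits of the Gram matrices and the final passage to the limit follow their outline. The difference lies in their Lemmas 3--10. These bound the $n$ deleted inverses and cross-products uniformly, split $y_{PV}$ into a signal part and a noise part, and approximate each part twice, once in norm and once in its inner product with the noise. We need none of these estimates.

The tools that replace them are classical. The leave-one-out formula can be found in \citet{Allen} and, for ridge regression, in \citet{GHW}. \citet{SCHT} quote it for least squares but do not base their proof on it. \citet{KSS} use it to write a leave-out quadratic form as a plug-in form minus a diagonal correction, which is close in spirit to our treatment of the numerator. The shift $\sigma_x^2\tr H$ is the covariance term in the theory of prediction error \citep{Efron}, and our variance formula is the affine case of the second-order Stein formula studied by \citet{BZ}. We derive both formulas where they are needed. For non-Normal limits of a different cross-fitted statistic, see \citet{HY}.

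\section{Analytical Distribution of the Test Statistic}\label{sec:analytic}

We work under the null model
\begin{equation}\label{eq:model}
y=X\beta_0+\epsilon,\qquad Z=X\Gamma+E .
\end{equation}
Here $X$ is deterministic and $\Gamma\in\R^{e\times p}$. The entries of $\epsilon$ are $N(0,\sigma_x^2)$, those of $E$ are $N(0,\sigma_z^2)$, and all of them are independent.

\subsection{Least Squares Regression in the First Step}

We first state the result for $\lambda=0$.

\begin{theorem}\label{thm:linear}
Fix $\sigma_x^2,\sigma_z^2>0$, $e$, $p$ and $\Gamma$, and let $\beta_0$ and $X$ depend on $n$ so that
\begin{enumerate}
\item $\sqrt n\,\beta_0\to\alpha_0\in\R^e$;
\item $\frac1nX^TX\to\Sigma$, a positive definite matrix;
\item $\frac1n\one^TX\to\Theta\in\R^{1\times e}$;
\item $\max_i\|x_i\|=o(n^{1/2})$.
\end{enumerate}
Define
\[
G=\begin{bmatrix}1&\Theta\Gamma\\ \Gamma^T\Theta^T&\Gamma^T\Sigma\Gamma+\sigma_z^2I\end{bmatrix},\qquad
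D=\begin{bmatrix}\Theta\\ \Gamma^T\Sigma\end{bmatrix},\qquad
\Omega=\begin{bmatrix}G&D\\ D^T&\Sigma\end{bmatrix},
\]
and let $(P_0,Q_0)\in\R^{p+1}\times\R^e$ have distribution $N(0,\sigma_x^2\Omega)$. If $\lambda=0$, then
\[
t\xrightarrow{d}
\frac{(P_0+D\alpha_0)^TG^{-1}(P_0-D\Sigma^{-1}Q_0)-\sigma_x^2(p+1)}
{\sigma_x\sqrt{(P_0+D\alpha_0)^T(G^{-1}-G^{-1}D\Sigma^{-1}D^TG^{-1})(P_0+D\alpha_0)}},
\]
and the expression under the root is almost surely positive.
\end{theorem}

This is Theorem 1 of \citet{SCHT}, with $o(n^{1/2})$ in place of their $o(n^{1/3})$ in condition 4. It is the case $\lambda=0$ of the next theorem.

\subsection{Ridge Regression in the First Step}

We now allow a penalty, and state the main result. Its proof is in Appendix~\ref{app:ridge}.

\begin{theorem}\label{thm:ridge}
Keep conditions 1--4 and the notation of Theorem~\ref{thm:linear}, and suppose that $\lambda/n\to\kappa\in[0,\infty)$. Define
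\begin{align*}
B&=G+\kappa I, & S&=G-D\Sigma^{-1}D^T,\\
U&=B^{-1}(P_0+D\alpha_0), & R&=P_0-D\Sigma^{-1}Q_0 .
\end{align*}
Then $B$ is invertible, $U^TSU>0$ almost surely, and
\begin{equation}\label{eq:ridge}
t\xrightarrow{d}L:=\frac{U^TR-\sigma_x^2\tr(B^{-1}G)}{\sigma_x\sqrt{U^TSU}} .
\end{equation}
\end{theorem}

Since $\tr(B^{-1}G)=p+1-\kappa\tr(B^{-1})$, the numerator is the same expression as in Theorem 2 of \citet{SCHT}. The limit printed there, which we call $L^*$, is obtained from \eqref{eq:ridge} by writing $B$ instead of $G$ in the definitions of $\Omega$ and $S$. The two limits therefore coincide when $\kappa=0$.

For $\kappa>0$, both differences can be traced to the last step of their proof. First, the conditional covariance of $W^T\epsilon/\sqrt n$ given $Z$ is $\sigma_x^2W^TW/n$, which does not involve the penalty and tends to $\sigma_x^2G$. Second, their expansion of the denominator treats the ridge hat matrix as idempotent. The following corollary, proved in Appendix~\ref{app:examples}, shows that the correction is necessary whether or not the second stage has an intercept.

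\begin{corollary}\label{cor:examples}
Let $e=1$, $\Gamma=0$, $\beta_0=0$, $\sigma_x=\sigma_z=1$ and $\lambda=\kappa n$ with $\kappa>0$.
\begin{enumerate}
\item[(a)] If $x_i=(-1)^i$, then with $C\sim\chi^2_{p+1}$,
\[
L\overset d=\frac{C-(p+1)}{\sqrt C},\qquad
L^*\overset d=\frac{C-(p+1)/(1+\kappa)}{\sqrt C}.
\]
\item[(b)] If $x_i=1$ and $p=1$, then $\E|L|=\infty$ and $\E|L^*|<\infty$.
\end{enumerate}
In neither case does $t$ converge in distribution to $L^*$.
\end{corollary}

Part (a) also serves as a check on \eqref{eq:ridge}. In that example $G=I$, so to first order the penalty only rescales the predictor. A t-statistic is unchanged by such a rescaling, and indeed $L$ does not depend on $\kappa$.

\section{Discussion}\label{sec:discussion}

We have obtained the limiting null distribution from the trace and the Frobenius norm of one matrix. The proof also shows what pre-validation does in this regime. By \eqref{eq:reuse} below, it subtracts $\sigma_x^2$ times the first-stage degrees of freedom from the numerator of the data-reuse statistic, and asymptotically it changes nothing else.

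Knowledge of $\sigma_x^2$ is not essential. The second-stage residual sum of squares equals that from regressing $y$ on $X$ alone, which is distributed as $\sigma_x^2\chi^2_{n-e}$, minus $\sigma_x^2t^2=O_P(1)$. Hence the usual variance estimate is consistent, and using it leaves the limit unchanged. The same proof also gives a Normal limit when $\beta_0$ is fixed; see Appendix~\ref{app:fixed}.

Like the theorems it proves, our argument keeps $p$ fixed. When $p$ is comparable to $n$, the leverages need not be small, and the matrix $K$ would call for a finer analysis.

\appendix

\section{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

In both examples the $x_i$ are bounded, so the growth condition of \citet{SCHT} holds as well as ours. We have $\Sigma=1$, $G=I$, $B=(1+\kappa)I$ and $\tr(B^{-1}G)=(p+1)/(1+\kappa)$.

(a) Here $\Theta=0$, $D=0$ and $S=I$. Let $N\sim N(0,I_{p+1})$ and $C=\|N\|^2$. Substituting $P_0=N$ in \eqref{eq:ridge} gives the formula for $L$. Substituting $P_0=\sqrt{1+\kappa}\,N$, with $(1+\kappa)I$ in place of $S$, gives the formula for $L^*$. Under this coupling $L^*>L$ almost surely, so the distributions differ.

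(b) Here $\Theta=1$, $D=(1,0)^T$ and $S=\diag(0,1)$. For $L$, we have $P_0=(Q_0,N)^T$ with $N$ standard Normal. Thus $R=(0,N)^T$ and $L=|N|-2/|N|$, which is not integrable. For $L^*$, we have $P_0\sim N(0,(1+\kappa)I_2)$, and $S$ is replaced by the positive definite matrix $S+\kappa I$. So for some constant $c$,
\[
|L^*|\le c\left(\|P_0\|+|Q_0|+\|P_0\|^{-1}\right).
\]
The right side is integrable, because $\|v\|^{-1}$ is locally integrable on $\R^2$.

In both cases $t\xrightarrow{d}L$ by Theorem~\ref{thm:ridge}, which rules out the limit $L^*$. \qed

\section{Proof of Theorem~\ref{thm:ridge}}\label{app:ridge}

Write
\[
A=W^TW+\lambda I,\qquad H=WA^{-1}W^T,\qquad h_i=H_{ii},\qquad h=\max_ih_i .
\]
We use $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The first lemma is deterministic, and it is the only place where deleted samples appear.

\begin{lemma}\label{lem:loo}
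If $A$ is invertible and $h<1$, then $y_{PV}=(H+K)y$ for a matrix $K$ that depends only on $W$ and $\lambda$ and satisfies
\[
\tr K=-\tr H,\qquad \|K\|_F^2\le\frac{(p+1)h}{(1-h)^2}.
\]
\end{lemma}

\begin{proof}
The equations defining $\gamma_{(i)}$ are $(A-w_iw_i^T)\gamma_{(i)}=W^Ty-w_iy_i$, and their determinant is $(1-h_i)\det A\neq0$. Multiplying on the left by $w_i^TA^{-1}$ gives
\[
(1-h_i)\,y_{PV,i}=(Hy)_i-h_iy_i .
\]
Equivalently, $y_{PV}=(H+K)y$ with
\[
K=-\diag\Bigl(\frac{h_i}{1-h_i}\Bigr)(I-H).
\]
In particular $K_{ii}=-h_i$, which gives the trace. The symmetric matrix $H$ has rank at most $p+1$ and eigenvalues in $[0,1]$. Hence $\sum_ih_i\le p+1$, and the rows of $I-H$ have norm at most one. It follows that $\|K\|_F^2\le\sum_ih_i^2/(1-h)^2\le(p+1)h/(1-h)^2$.
\end{proof}

The second lemma concerns the design alone. Put
\[
\Omega_n=\begin{bmatrix}G_n&D_n\\ D_n^T&\Sigma_n\end{bmatrix}
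=\frac1n\begin{bmatrix}W^TW&W^TX\\ X^TW&X^TX\end{bmatrix},
\qquad B_n=\frac An=G_n+\frac\lambda nI .
\]

\begin{lemma}\label{lem:design}
We have $\Omega_n\xrightarrow{P}\Omega$, the matrices $G$ and $B$ are positive definite, and $h\xrightarrow{P}0$.
\end{lemma}

\begin{proof}
We have $W=[\one\ \ X\Gamma]+[0\ \ E]$. The law of large numbers gives $E^TE/n\xrightarrow{P}\sigma_z^2I$, and each entry of $E^T[\one\ \ X]/n$ has mean zero and variance $O(1/n)$. With conditions 2 and 3, this gives $\Omega_n\xrightarrow{P}\Omega$.

The matrix $G-\diag(0,\sigma_z^2I)$ is the limit of $[\one\ \ X\Gamma]^T[\one\ \ X\Gamma]/n$, so it is positive semidefinite. Thus $v^TGv=0$ forces the last $p$ coordinates of $v$ to vanish, and then the first as well, since $G_{11}=1$. So $G$ and $B$ are positive definite, and $B_n^{-1}\xrightarrow{P}B^{-1}$.

Finally, the rows $E_i$ of $E$ satisfy $\max_i\|E_i\|^4\le\sum_i\|E_i\|^4=O_P(n)$. With condition 4, this gives $\max_i\|w_i\|=o_P(\sqrt n)$. Therefore $h\le\|B_n^{-1}\|\max_i\|w_i\|^2/n\xrightarrow{P}0$.
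\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
We may work on the event that $A$ is invertible and $h<1$, which depends only on $Z$ and has probability tending to one. The two lemmas give $\|K\|_F\xrightarrow{P}0$.

Let $M=I-X(X^TX)^{-1}X^T$. The standard formulas for one coefficient of a multiple regression are $\hat\beta_{PV}=y^TMy_{PV}/\|My_{PV}\|^2$ and $\hat\sigma(\hat\beta_{PV})=\sigma_x/\|My_{PV}\|$, valid when $My_{PV}\ne0$. Since $My=M\epsilon$,
\begin{equation}\label{eq:t}
t=\frac{\epsilon^TMy_{PV}}{\sigma_x\|My_{PV}\|}.
\end{equation}

\medskip\noindent\emph{Step 1: the contribution of $K$.}
Put $\mu=X\beta_0$, so that $y=\mu+\epsilon$ and $\|\mu\|=O(1)$ by conditions 1 and 2. The odd moments of $\epsilon$ vanish, and $\E(\epsilon_i\epsilon_j\epsilon_k\epsilon_l)=\sigma_x^4(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. As $\epsilon$ is independent of $Z$, we get
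\begin{align*}
\E(\|Ky\|^2\mid Z)&=\|K\mu\|^2+\sigma_x^2\|K\|_F^2\le(\|\mu\|^2+\sigma_x^2)\|K\|_F^2,\\
\E(\epsilon^TKy\mid Z)&=\sigma_x^2\tr K=-\sigma_x^2\tr H,\\
\var(\epsilon^TKy\mid Z)&=\sigma_x^2\|K\mu\|^2+\sigma_x^4\bigl(\|K\|_F^2+\tr(K^2)\bigr)\le2\sigma_x^2\,\E(\|Ky\|^2\mid Z),
\end{align*}
where the last line uses $\tr(K^2)\le\|K\|_F^2$. Both upper bounds tend to zero in probability. Chebyshev's inequality, in the form $\mathbb P(|V|>\eta)\le\E\min\{1,\E(V^2\mid Z)/\eta^2\}$, then gives
\[
\|Ky\|=o_P(1),\qquad \epsilon^TKy=-\sigma_x^2\tr H+o_P(1).
\]
Also $|\epsilon^T(I-M)Ky|\le\|(I-M)\epsilon\|\,\|Ky\|=o_P(1)$, because $\|(I-M)\epsilon\|^2\sim\sigma_x^2\chi^2_e$. Since $y_{PV}=Hy+Ky$, we conclude that
\begin{equation}\label{eq:reuse}
\begin{aligned}
\epsilon^TMy_{PV}&=\epsilon^TMHy-\sigma_x^2\tr H+o_P(1),\\
\|My_{PV}\|&=\|MHy\|+o_P(1).
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 2: the contribution of $H$.}
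Let $P_n=W^T\epsilon/\sqrt n$ and $Q_n=X^T\epsilon/\sqrt n$, and put
\begin{align*}
U_n&=B_n^{-1}W^Ty/\sqrt n=B_n^{-1}(P_n+D_n\sqrt n\,\beta_0),\\
R_n&=W^TM\epsilon/\sqrt n=P_n-D_n\Sigma_n^{-1}Q_n,\\
S_n&=W^TMW/n=G_n-D_n\Sigma_n^{-1}D_n^T .
\end{align*}
Then $Hy=WU_n/\sqrt n$, and we have the exact identities
\begin{equation}\label{eq:exact}
\epsilon^TMHy=U_n^TR_n,\qquad \|MHy\|^2=U_n^TS_nU_n,\qquad \tr H=\tr(B_n^{-1}G_n).
\end{equation}
Given $Z$, the vector $(P_n,Q_n)$ is $N(0,\sigma_x^2\Omega_n)$. So $(\Omega_n,(P_n,Q_n))$ has the same distribution as $(\Omega_n,\sigma_x\Omega_n^{1/2}g)$, with $g$ an independent standard Normal vector. By Lemma~\ref{lem:design}, it converges in distribution to $(\Omega,(P_0,Q_0))$. The continuous mapping theorem, with \eqref{eq:reuse} and \eqref{eq:exact}, now yields
\[
\bigl(\epsilon^TMy_{PV},\ \|My_{PV}\|\bigr)\xrightarrow{d}
\Bigl(U^TR-\sigma_x^2\tr(B^{-1}G),\ \sqrt{U^TSU}\Bigr).
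\]

The matrix $S$ is positive semidefinite, being the limit of $S_n$. It is nonzero, since its lower right block is $\sigma_z^2I$. The Gaussian vector $U$ has the nonsingular covariance $\sigma_x^2B^{-1}GB^{-1}$, so it almost surely avoids the kernel of $S$. Hence $U^TSU>0$ almost surely. In particular $\mathbb P(My_{PV}=0)\to0$, and taking the ratio in \eqref{eq:t} proves \eqref{eq:ridge}.
\end{proof}

\section{Derivation of the Normal Limit for a Fixed Signal}\label{app:fixed}

The appendix material of \citet{SCHT} also gives a Normal limit for least squares with fixed $\beta_0$. We recover it here for every $\kappa\ge0$. Replace condition 1 by the assumption that $\beta_0$ is fixed and that $\Gamma^T\Theta^T$ and $\Gamma^T\Sigma\beta_0$ are not collinear. We claim that $t\xrightarrow{d}N(0,1)$.

The two lemmas do not involve $\beta_0$. Now $\|\mu\|=O(\sqrt n)$, so the bounds in Step 1 give \eqref{eq:reuse} with errors $o_P(\sqrt n)$. In Step 2, we have $U_n/\sqrt n\xrightarrow{P}u:=B^{-1}D\beta_0$ and $R_n\xrightarrow{d}R\sim N(0,\sigma_x^2S)$.

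Direct multiplication gives $S=\diag(1-\Theta\Sigma^{-1}\Theta^T,\sigma_z^2I)$. If $u^TSu=0$, then $u=(c,0,\dots,0)^T$ for some $c$, and the last $p$ coordinates of $D\beta_0=Bu$ read $\Gamma^T\Sigma\beta_0=c\,\Gamma^T\Theta^T$, contrary to assumption. So $u^TSu>0$, and dividing the numerator and denominator of \eqref{eq:t} by $\sqrt n$ gives
\[
t\xrightarrow{d}\frac{u^TR}{\sigma_x\sqrt{u^TSu}}\sim N(0,1).
\]

\end{document}
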